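# Tight Upper Bounds on the Redundancy of Binary Huffman Codes with Known and Unknown Probabilities: Structure and NP-Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $m$ probabilities of a finite memoryless source are known, and that the remaining probability is spread in an unknown way over an unknown number of symbols. This paper determines how large the redundancy of a binary Huffman code can then be. The tight bound was previously available for $m=1$. We show that the bound is approached by sources of fewer than $6(m+1)^2$ symbols, however small the known probabilities are, and that it is the largest of $(m+1)^{O(m)}$ closed-form candidates. For rational data, evaluating the bound to polynomially many bits is NP-hard, and an exponential dependence on $m$ is unavoidable under the Exponential Time Hypothesis. An additive error $\varepsilon$ can nevertheless be achieved in time quasi-polynomial in $m/\varepsilon$.

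## I. Introduction

Consider a memoryless source $A$ with finitely many symbols $a_1,\dots,a_n$ of positive probability. A binary Huffman code $H$ [1] has the least average length among prefix-free codes for $A$. Its redundancy is

$$\mathcal R_H(A)=\sum_{i=1}^n \mathrm p(a_i)\big(\mathrm l_H(a_i)+\log \mathrm p(a_i)\big),$$

where $\mathrm l_H(a_i)$ is the length of the codeword for $a_i$. Throughout, $\log$ has base 2 and $\ln$ has base $e$.

Upper bounds on $\mathcal R_H$ from partial information go back to Gallager [2], who assumed that the largest probability is known. His bound was sharpened in [3], [4], [5], and a decomposition of the redundancy into local terms was developed in [6]. There are also bounds in terms of the two extreme probabilities or the two smallest ones; see the survey in [8, Sec. I]. Ye and Yeung [7] considered one known probability $p$ of unspecified rank. Mohajer, Pakzad and Kakhbod [8] proved their conjecture that the tight upper bound is

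$$1-h(p)+\min\{p,1-p\}, \tag{1}$$

where $h$ is the binary entropy function. Blanes, Hernández-Cabronero, Serra-Sagristà and Marcellin [9] allowed any number $m$ of known probabilities, and gave an algorithm for the tight *lower* bound.

This paper asks for the opposite extreme in the setting of [9]: *which choice of the unknown probabilities is worst for the Huffman code, and how hard is it to find?* We know of no earlier answer for $m\ge2$ probabilities of unspecified rank.

The first contribution is structural. Fewer than $6(m+1)^2$ symbols suffice to approach the supremum (Theorem 2), which leads to an exact enumeration of $(m+1)^{O(m)}$ candidates (Theorem 3). The lower bound has no such threshold depending on $m$ alone, since a source with zero redundancy that contains the probability $2^{-k}$ needs $k+1$ symbols.

The second contribution is that the bound is NP-hard to evaluate to high precision (Theorem 5). Thus, unless P = NP, no extension of (1) to all $m$ can be evaluated in polynomial time. A quasi-polynomial approximation scheme (Theorem 4) complements this result. The closest hardness result that we know concerns entropy minimization with prescribed marginals [10], where the constraints encode the hard instance. Here the unknown probabilities are constrained only by their sum, and the hardness has to be extracted from the Huffman code itself.

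### A. The Huffman Sequence

It is convenient to treat a source as a multiset $W$ of positive *weights*, not necessarily normalized. If their total is $S$, put $\rho(W)=S\,\mathcal R_H(W/S)$, with $\rho=0$ for a single weight. For a fixed number of weights, $\rho$ is continuous. Define the local redundancy

$$J(a,b)=(a+b)\Big(1-h\Big(\frac a{a+b}\Big)\Big)\ge0 .$$

If $W'$ results from $W$ by replacing two weights $a,b$ with $a+b$, then

$$\rho(W)\le\rho(W')+J(a,b), \tag{2}$$

because a codeword for $a+b$ can be extended by one bit. Equality holds when $a,b$ are the two smallest weights, by the optimality of the Huffman Algorithm (cf. [2], [6], [8]).

Let $|W|=n$, and let $W_i$ be the multiset left after $i$ steps of the Huffman Algorithm. Step $i$ merges weights $w_{2i-1}\le w_{2i}$ into their *sum*. With $w_{2n-1}=S$, we call

$$w_1\le w_2\le\dots\le w_{2n-1}$$

the *Huffman sequence* of $W$. Its terms are the $n$ elements of $W$ together with the $n-1$ sums. From the equality case of (2),

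$$\rho(W)=\sum_{i=1}^{n-1}J(w_{2i-1},w_{2i})=\sum_{t=1}^{2n-2}w_t+\sum_{w\in W}w\log\frac wS. \tag{3}$$

We also use a converse, which is a form of Gallager's *sibling property* [2]. If a positive nondecreasing sequence of length $2n-1$ consists of the elements of $W$ and its own sums $w_{2i-1}+w_{2i}$, then it is the Huffman sequence of $W$. Indeed, every sum exceeds $w_2$, so $w_1,w_2$ are the two smallest elements of $W$. Delete them and use induction.

Section II defines the bound and removes the supremum from its definition. Section III limits the alphabet size. Section IV gives the algorithms and Section V proves hardness. Examples and conclusions follow in Sections VI and VII.

## II. An Upper Bound on Huffman Code Redundancy

Let $X=\{p_1\le\dots\le p_m\}$, $m\ge1$, be the known probabilities, called a sub-source in [9]. We assume throughout that $q=1-\sum p_i>0$, since otherwise nothing is unknown.

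**Definition 1 (Completion).** A completion of $X$ is a multiset $W=X\cup Y$, where $Y$ is a finite multiset of positive weights with total $q$. The elements of $X$ are called *known* and those of $Y$ *unknown*.

**Definition 2 (Upper Redundancy Bounds).** $\mathcal R^*_{\max}(X)$ is the supremum of $\mathcal R_H(W)$ over all completions. For $n>m$, $\mathcal R^{(n)}_{\max}(X)$ is the supremum over completions with $n$ symbols.

The sources that approach (1) in [8] contain a symbol of vanishing probability. The next quantity accounts for such a symbol in advance.

**Definition 3 (Augmented Redundancy).** Put $\tilde\rho(W)=\rho(W)+\min W$. A completion is *extremal* if it maximizes $\tilde\rho$ and has the fewest symbols among the maximizers.

**Theorem 1.** *An extremal completion exists. Every extremal completion $W$ satisfies*

$$\mathcal R^*_{\max}(X)=\tilde\rho(W)=\mathcal R^{(n)}_{\max}(X)\qquad\text{for all } n>|W|,$$

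*and has the following properties:*

- *(E1) at most one unknown weight is less than or equal to $p_1$;*
- *(E2) the unknown weights are pairwise distinct.*

A Huffman step never increases $\rho$, and this fact limits the alphabet size in [9, Lemma 2 and Theorem 2]. Our proof follows the same plan, using the fact that a Huffman step never *decreases* $\tilde\rho$.

**Lemma 1.** *Let $W'$ result from merging the two smallest weights of $W$. If $a=\min W$ and $a'=\min W'$, then*

$$\tilde\rho(W')-\tilde\rho(W)\ge a\ln(a'/a)\ge0 .$$

*Proof:* For $x\ge a$,

$$0\le\frac{\partial J(a,x)}{\partial x}=1-\log\Big(1+\frac ax\Big)\le1-\frac ax,$$

since $\log(1+u)\ge u$ on $[0,1]$. The second smallest weight $b$ of $W$ lies in $[a,a']$, and $J(a,a)=0$. Hence

$$J(a,b)\le J(a,a')\le a'-a-a\ln(a'/a).$$

The difference in the statement equals $a'-a-J(a,b)$. ∎

*Proof of Theorem 1:* If multisets $U_t$ of fixed size converge to a multiset $U$ of positive weights, and $\varepsilon_t\downarrow0$, then the equality case of (2) gives

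$$\rho(U_t\cup\{\varepsilon_t\})\to\rho(U)+\min U=\tilde\rho(U). \tag{4}$$

By Lemma 1, any completion can be made to satisfy (E1), without decreasing $\tilde\rho$, by repeatedly merging its two smallest unknown weights. It then has at most $1+q/p_1$ unknown weights. So there is a convergent maximizing sequence for $\tilde\rho$ that has fixed size and satisfies (E1). At most one weight tends to zero. If one does, (4) shows that deleting it from the limit gives a maximizer. Thus an extremal $W$ exists, and minimality of its size gives (E1).

Merging two equal unknown weights does not decrease $\rho$, by (2), and does not decrease the minimum. This gives (E2).

Finally, split a vanishing weight off an unknown one. By (4), $\mathcal R^{(n)}_{\max}(X)$ is nondecreasing in $n$ and is at least $\tilde\rho(W)$ for $n=|W|+1$. On the other hand, $\rho\le\tilde\rho$ implies $\mathcal R^*_{\max}(X)\le\tilde\rho(W)$. ∎

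## III. General Bound

Property (E1) gives a threshold on the alphabet size of order $1/p_1$. In this section the dependence on the probabilities is removed.

**Theorem 2.** *Every extremal completion has at most $6m^2+12m+2$ symbols. Consequently,*

$$\mathcal R^*_{\max}(X)=\mathcal R^{(n)}_{\max}(X)\qquad\text{for all }n\ge6m^2+12m+3 .$$

The proof uses one definition and three lemmas. The lemmas show that most unknown weights are tied with sums, that few merges occur in each octave, and that a long range without known weights is mostly empty. Grouping the nodes of a Huffman tree by weight is also used, for another purpose, in [11].

**Definition 4 (Pattern).** Let $v_1<\dots<v_r$ be the distinct values in the Huffman sequence of a completion. Let $k_j$, $u_j$ and $\iota_j$ count the known weights, unknown weights and sums that equal $v_j$. The list of triples $(k_j,u_j,\iota_j)$ is the *pattern* of the completion. The value $v_j$ is *primitive* if $\iota_j=0$.

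The terms, the sums and the known weights each occur in nondecreasing order. The pattern therefore determines the index $c(t)$ of the value of the $t$th term, the index $d(i)$ of the $i$th sum, and the index $f(i)$ of $p_i$. The values satisfy

$$v_{d(i)}=v_{c(2i-1)}+v_{c(2i)}\ \ (i<n),\qquad v_{f(i)}=p_i\ \ (i\le m),\qquad v_r=1. \tag{5}$$

By the sibling property, every solution with $0<v_1<\dots<v_r$ describes a completion with that pattern.

For the rest of this section, $W$ is extremal, $n=|W|$, and $\ell_i=w_{2i-1}=\min W_{i-1}$ is the lighter weight merged in step $i$.

**Lemma 2.** *For the pattern of $W$, system (5) has exactly one solution. At most $m+1$ values are primitive.*

*Proof:* Otherwise there is a line of solutions through $v$, and its points near $v$ describe completions. Some unknown weight varies along the line, because a completion determines its Huffman sequence. By (3), $\tilde\rho$ is an affine function on this segment plus $\sum_{y\in Y}y\log y$. It is therefore strictly convex and has no interior maximum, a contradiction.

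If two steps produce equal sums, their four summands are equal, since the sequence is nondecreasing. These steps give the same equation in (5). The number of distinct equations is thus at most the number of non-primitive values plus $m+1$. Uniqueness requires at least $r$ equations. ∎

**Lemma 3.** *For every $t>0$, at most $m+2$ steps have $\ell_i\in[t,2t)$.*

*Proof:* Suppose that the first $i$ steps have consumed $\alpha$ elements of $W$ and $\beta$ sums, so that $\alpha+\beta=2i$. The number of sums created but not yet consumed is $i-\beta=(\alpha-\beta)/2$.

Match each consumed unknown weight that is non-primitive and smaller than $w_{2i}$ with a sum of the same value. That sum has been consumed, and the matching is injective by (E2). The unmatched consumed elements of $W$ comprise at most $m$ known weights, at most $m+1$ primitive unknown weights, and at most one unknown weight equal to $w_{2i}$. Hence $\alpha-\beta\le2m+2$, and at most $m+1$ sums are waiting at any time.

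Let $i_1,\dots,i_2$ be the steps in the statement. The sums created in steps $i_1,\dots,i_2-1$ are at least $2t>\ell_{i_2}$. All of them are waiting just before step $i_2$, so $i_2-i_1\le m+1$. ∎

Let $\kappa(t)$ be the total of the known weights that are at most $t$.

**Lemma 4.** *Let $a=\ell_i$ and $v=\ell_k$, with $i<k$. If $\kappa(a)=\kappa(v)=\kappa$ and $0<8\kappa\le a$, then $v<2a$.*

*Proof:* Summing Lemma 1 over the first $k-1$ steps gives

$$\tilde\rho(W)\le\tilde\rho(W_{k-1})-a\ln(v/a). \tag{6}$$

The multiset $W_{k-1}$ has minimum $v$ and still contains every known weight larger than $v$. Replace one copy of $v$ by $v-\kappa$ and the known weights that are at most $v$. The result $W^\circ$ is a completion of $X$.

Since $\kappa<v-\kappa$, the Huffman Algorithm on $W^\circ$ first merges those known weights into $\kappa$. It then merges $\kappa$ with $v-\kappa$ and reaches $W_{k-1}$. Using $h(x)\le x\log(e/x)$,

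$$\tilde\rho(W^\circ)\ge\rho(W_{k-1})+J(\kappa,v-\kappa)\ge\tilde\rho(W_{k-1})-\kappa\log\frac{ev}\kappa. \tag{7}$$

As $W$ is a maximizer, (6) and (7) imply $a\ln(v/a)\le\kappa\log(ev/\kappa)$. With $x=a/\kappa\ge8$ and $z=\log(v/a)$, this reads

$$xz\ln2\le z+\log(ex).$$

If $z\ge1$, it follows that $x\ln2\le\log(2ex)$. This is false at $x=8$, where the two sides are $5.54\ldots$ and $5.44\ldots$, and the left side grows faster for $x\ge8$. Hence $z<1$. ∎

*Proof of Theorem 2:* By (E1), $\ell_i\ge w_2\ge p_1$ for $i\ge2$. Among $\ell_1,\dots,\ell_{n-1}$, let $t_1$ be the least value that is at least $p_1$. Let $t_{j+1}$ be the least that is at least $2t_j$, for as long as one exists. The intervals $[t_j,2t_j)$ cover all these $\ell_i$, except possibly $\ell_1$.

By Lemma 4, the $t_j$ with $t_j\ge8\kappa(t_j)$ have distinct positive values of $\kappa(t_j)$. There are at most $m$ of them. The number of the other $t_j$ is at most

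$$\sum_j\min\Big\{1,\frac{8\kappa(t_j)}{t_j}\Big\}\le\sum_{i=1}^m\ \sum_{j:\,t_j\ge p_i}\min\Big\{1,\frac{8p_i}{t_j}\Big\}\le m\sum_{k\ge0}\min\{1,2^{3-k}\}=5m.$$

So there are at most $6m$ intervals, and Lemma 3 gives $n-1\le1+6m(m+2)$. The second assertion follows from Theorem 1. ∎

## IV. Calculation of the Bound

### A. Enumeration of Patterns

Although an extremal completion is allowed quadratically many symbols, all but $O(m)$ triples in its pattern turn out to equal $(0,1,1)$. It is enough to enumerate the exceptions.

**Definition 5 (Admissible Pattern).** A list of $r\le7(m+1)^2$ nonzero triples of nonnegative integers $(k_j,u_j,\iota_j)$ is *admissible* if $u_j\le1$ for all $j$, $\sum k_j=m$, $\sum(k_j+u_j)=1+\sum\iota_j$, and

$$\#\{j:\iota_j=0\}\le m+1,\qquad\#\{j:u_j=0\}\le2m,\qquad\sum_j\max\{\iota_j-1,0\}\le2m. \tag{8}$$

**Algorithm 1.** Let $X$ contain $m$ known probabilities.

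1. Form system (5) for each admissible pattern.
2. Discard the pattern unless the system has a unique solution and it satisfies $0<v_1<\dots<v_r$.
3. For each remaining pattern, evaluate $\tilde\rho\big(X\cup\{v_j:u_j=1\}\big)$ using (3).
4. Return the largest value.

**Theorem 3.** *Algorithm 1 examines $(m+1)^{O(m)}$ patterns and returns $\mathcal R^*_{\max}(X)$. If $X$ is rational, the result is a rational linear combination of logarithms of rational numbers. It can be evaluated to within $2^{-B}$ in time $(m+1)^{O(m)}$ times a polynomial in $B$ and the input length.*

*Proof:* Every pattern that survives step 2 gives a completion. By Theorem 1 and Lemma 2, correctness follows once the pattern of an extremal completion is shown to be admissible.

By (E2), $u_j\le1$, and exactly $n-m$ indices have $u_j=1$. Lemma 2 gives the first inequality in (8). Since there are $n-1$ sums,

$$n-m\le r\le(n-1)+(m+1)=n+m.$$

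This gives the second inequality and, with Theorem 2, the limit on $r$. The last sum in (8) equals

$$n-1-\#\{j:\iota_j\ge1\}\le n-1-(r-m-1)\le2m.$$

An admissible pattern is specified by $r$ and four lists of indices, with repetitions allowed, of lengths at most $m$, $m+1$, $2m$ and $2m$. There are therefore at most $(r+1)^{6m+1}$ patterns for each $r$. Each requires solving one rational linear system of polynomial size. ∎

The list of patterns depends only on $m$, and each solution is affine in $p_1,\dots,p_m$. Thus, for each $m$, finitely many closed-form expressions describe the whole function $\mathcal R^*_{\max}$.

### B. Approximation

When $m$ is large and moderate accuracy is sufficient, a different method is faster.

**Theorem 4.** *For rational $X$ and $0<\varepsilon\le1/2$, the bound $\mathcal R^*_{\max}(X)$ can be computed to within $\varepsilon$ in time $(m/\varepsilon)^{O(\log(m/\varepsilon))}$ times a polynomial in the input length.*

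We first treat integer weights. The number of sums below $v$ depends only on the Huffman sequence near $v/2$, which allows all octaves to be scanned simultaneously.

**Lemma 5.** *Given known integer weights with total less than $M$, the maximum of $\tilde\rho$ over integer multisets of total $M$ that contain them can be found in $M^{O(\log M)}$ operations.*

*Proof:* Encode a nondecreasing sequence of at most $2M$ integers from $[1,M]$ by states $\sigma_v=(\nu_v,\alpha_v,\beta_v)$, $0\le v\le M$. Here $\nu_v$ counts the terms that are at most $v$, $\alpha_v$ is the largest of them (or 0), and $\beta_v$ is the least term above $v$ (or $\infty$). Each state has $O(M^3)$ possible values, with $\alpha_v\le v<\beta_v$.

The states encode a sequence of odd length ending in $M$ exactly when the following hold:

- $\nu_0=\alpha_0=0$, $\nu_M$ is odd, $\alpha_M=M$ and $\beta_M=\infty$;
- for each $v\ge1$, either $\sigma_v=\sigma_{v-1}$, or $\nu_v>\nu_{v-1}$ and $\alpha_v=\beta_{v-1}=v$.

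Put $u=\lfloor v/2\rfloor$. At most one pair $(w_{2i-1},w_{2i})$ has $w_{2i-1}\le u<w_{2i}$. So the number of sums that are at most $v$ is

$$I_v=\lfloor\nu_u/2\rfloor+\mathbf 1\big[\nu_u\text{ is odd and }\alpha_u+\beta_u\le v\big].$$

By the sibling property, the sequence is the Huffman sequence of an allowed multiset exactly when $I_M=(\nu_M-1)/2$ and, for each $v\ge1$, the number $(\nu_v-I_v)-(\nu_{v-1}-I_{v-1})$ is at least the number of known weights equal to $v$. Since $J(a,a)=0$, the objective is

$$\tilde\rho=\beta_0+\sum_{v<M:\ \alpha_v=v,\ \nu_v\text{ odd}}J(v,\beta_v).$$

Every constraint and every term thus involves only states with indices in one of the sets

$$D_v=\{v,\ v-1,\ \lfloor v/2\rfloor,\ \lfloor(v-1)/2\rfloor\},\qquad 1\le v\le M.$$

For $\theta\in[1,2)$, let $P_\theta$ contain the indices within distance 1 of $2^k$ or of $\lfloor2^k\theta\rfloor$, for some $k\ge0$. Then $|P_\theta|=O(\log M)$, and $D_v\subseteq P_\theta$ when $v=2^k\theta$. Moreover, each index belongs to $P_\theta$ for a single interval of values of $\theta$.

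Increase $\theta$ from 1 to 2, keeping the best partial objective for each assignment of states to $P_\theta$. Process each constraint or term when its indices are first all present, and maximize over a state when its index leaves. There are $O(M)$ changes of $P_\theta$, and each table has $M^{O(\log M)}$ entries. ∎

*Proof of Theorem 4:* Put $n_0=6(m+1)^2$. Suppose that two probability vectors of the same length, at most $n_0$, differ by at most $\gamma\le1/4$ in each coordinate. Huffman codewords for them are shorter than $n_0$, and each term $x\log x$ changes by at most $\gamma\log(1/\gamma)$. Their values of $\tilde\rho$ therefore differ by at most

$$\omega=n_0\gamma\big(n_0+\log(1/\gamma)\big).$$

Choose an integer $M_0$, polynomial in $m/\varepsilon$, such that $\gamma=4n_0/M_0$ is at most $1/4$ and gives $\omega\le\varepsilon/2$.

Take known weights $\lceil M_0p_i\rceil$ and unknown total $\lceil M_0q\rceil+n_0$. The overall total $M$ lies in $[M_0,M_0+2n_0]$. Let $X'$ consist of these known weights divided by $M$, and let $R$ be the maximum of Lemma 5 divided by $M$. By Theorem 1, $R\le\mathcal R^*_{\max}(X')$.

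An extremal completion of $X$ has at most $n_0$ symbols. Multiply it by $M_0$, round up, and add the missing total to one unknown weight. After division by $M$, each coordinate has moved by at most $\gamma$. Hence $R\ge\mathcal R^*_{\max}(X)-\omega$.

Likewise, take an extremal completion of $X'$, replace $X'$ by $X$, and rescale its unknown weights to total $q$. This shows that $\mathcal R^*_{\max}(X')\le\mathcal R^*_{\max}(X)+\omega$. Finally, evaluating each $J$ to within $\varepsilon/2$ changes $R$ by at most $\varepsilon/2$. ∎

## V. Hardness of the Bound

The running time in Theorem 3 is exponential in $m\log m$. We now show that, under the Exponential Time Hypothesis (ETH) [12], at most the logarithm can be removed.

**Theorem 5.** *Given rational $X$ and rationals $R_0<R_1$, all written in binary, it is NP-hard to distinguish $\mathcal R^*_{\max}(X)\ge R_1$ from $\mathcal R^*_{\max}(X)\le R_0$. Under ETH, this cannot be done in time $2^{o(m)}$ times a polynomial in the input length. Both statements also hold for $\mathcal R^{(n)}_{\max}(X)$, with $n\le2m$ part of the input.*

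The reduction is from the NP-complete problem Partition [13]: given positive integers $a_0,\dots,a_{N-1}$, decide whether $\sum\pm a_j=0$ for some choice of signs.

The known weights will force the unknown ones to lie near powers of two. In effect, this leaves $N$ displacements $t_j\in[-c_j,c_j]$ with zero sum, where $c_j$ is proportional to $a_j$. The redundancy is constant to first order in these displacements. Its second-order term rewards pushing every $t_j$ to an endpoint.

### A. Construction

Put

$$Q=4^N,\qquad A=\sum_j a_j,\qquad\eta=\frac1{2^{16}A^3Q},\qquad c_j=\eta a_j,\qquad\mu=\eta A.$$

Note that $(35\mu)^3\le\eta^2/Q$. We work with unnormalized weights. There are $m=3N+3$ known ones:

- a *triple* $4^j-c_j,\ 4^j,\ 4^j+c_j$ for each $0\le j<N$;
- two *guards* $1-\mu$ and $1+\mu$;
- an *anchor* $3Q/4$.

The unknown weights have total $Q-1$. The overall total is $S=11Q/4$, and $X$ consists of the known weights divided by $S$.

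Give a codeword of length $l$ the *size* $s=4Q\cdot2^{-l}$. By Kraft's inequality, $\rho(W)$ is the minimum of the *score*

$$S\log\frac{16}{11}+\sum_{w\in W}w\log\frac w{s_w} \tag{9}$$

over all sizes that are integer powers of two with $\sum s_w\le4Q$.

Write each known weight other than the anchor as $b+\delta$. Its *base* $b$ is $4^j$ in the $j$th triple and 1 for a guard, and $\delta$ is its *offset*. These bases total $Q+1$. The offsets total 0, and their absolute values total $4\mu$.

Put $\lambda=\frac12\log e$ and $g(b,\delta)=(b+\delta)\log(1+\delta/b)-\delta\log e$. The series $(1+u)\ln(1+u)-u=\sum_{k\ge2}(-u)^k/(k(k-1))$ gives

$$\big|g(b,\delta)-\lambda\delta^2/b\big|\le|\delta|^3\qquad(b\ge1,\ |\delta|<1). \tag{10}$$

With the first sum below taken over the triples and guards, define

$$V_0=S\log\frac{16}{11}+\frac{3Q}4\log\frac34-Q+\sum g(b,\delta),$$

$$V=V_0+1-3\mu,\qquad E=\frac{3\lambda}2\sum_j\frac{c_j^2}{4^j}.$$

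**Definition 6 (Selection).** Suppose that unknown weights are also written as $y=b_y+\delta_y$, with bases in $\{1,2,4,\dots\}$ totaling $Q-1$. A *selection* is a set $Z$ of symbols, not containing the anchor, whose bases total $Q$. Its total offset is denoted by $\delta(Z)$. Its code gives size $2b$ to the members of $Z$, size $Q$ to the anchor, and size $b$ to the other symbols.

Describing a code by a choice of dyadic items is the viewpoint of Larmore and Hirschberg [14]. The sizes in Definition 6 total $4Q$, and substitution in (9) gives the score

$$V_0+\sum_y g(b_y,\delta_y)+(\log e)\sum_y\delta_y-\delta(Z). \tag{11}$$

### B. Instances with a Partition

**Lemma 6.** *If the Partition instance has a solution, some completion with $5N+3$ symbols has $\tilde\rho\ge V+E-\eta^2/Q$.*

*Proof:* Choose $t_j=\pm c_j$ with $\sum t_j=0$. For each $j$, take the unknown weights $4^j+t_j$ and $2\cdot4^j+t_j$. Together with the $j$th triple, they form *cluster* $j$.

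We first show that a Huffman code has the lengths of a selection code. Set all offsets to zero for the moment. For a weight $w$, the function $s-w\log s$ is minimized over powers of two exactly when $w\le s\le2w$. Since

$$-\sum w\log s_w\ge\sum(s_w-w\log s_w)-4Q,$$

and selections exist, the optimal codes are exactly the selection codes. All weights are now integers, so any other code has a weighted length larger by at least 1.

Restore the offsets, whose absolute values total $6\mu$. Huffman codes and selection codes have lengths below $5N+3$, and $6\mu(5N+3)<1$. The offsets therefore cannot close this gap.

Next we show that $\delta(Z)\le2\mu$ for every selection. Suppose that $Z$ contains the guard $1+\mu$ and not the other guard. Let cluster $j$ contribute total base $e_j4^j$ to $Z$. Then $0\le e_j\le6$ and $\sum(e_j-3)4^j=0$. The first nonzero coefficient would be divisible by 4, so every $e_j$ equals 3.

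Cluster $j$ thus contributes either three of its four symbols of base $4^j$, or one of them and the symbol of base $2\cdot4^j$. In both cases its offset is at most $t_j+c_j$. Hence $\delta(Z)\le\mu+\sum(t_j+c_j)=2\mu$.

For any other $Z$, the guards contribute at most 0. Cluster $j$ contributes at most $c_j+2\max\{t_j,0\}=2c_j+t_j$. Again $\delta(Z)\le2\mu$.

The minimum weight is $1-\mu$. By (10) and (11),

$$\tilde\rho\ge V+E-2\sum_j c_j^3\ge V+E-\eta^2/Q.\qquad∎$$

### C. Instances without a Partition

**Lemma 7.** *If the Partition instance has no solution, every completion has $\tilde\rho\le V+E-3\eta^2/Q$.*

*Proof:* Let $W$ be extremal. Since $E\ge\eta^2$ and $Q\ge4$, we may assume that $\tilde\rho(W)\ge V$. For each unknown weight $y$, let $b_y$ be a nearest element of $\{0,1,2,4,\dots\}$, and put $\delta_y=y-b_y$.

*Step 1: the offsets are small.* By (E1), at most one unknown weight is at most $1-\mu$. Call it *exceptional* and give it size 1. Give every other unknown weight $y$ the power of two $s_y\in[y,2y)$, which is at least 1. These sizes have an integer total in $[Q-1,2Q-1]$.

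Every integer from 0 to $Q$ is a sum of bases of symbols from the triples and guards, by its expansion in base 4 and the use of one guard. We can therefore give those symbols sizes $b$ or $2b$ so that all sizes assigned so far total $3Q$. Give the anchor size $Q$.

Let $\varphi(w,s)=w\log(w/s)+s-w$. Outside the anchor, the sizes total $3Q$ and the weights total $2Q$, so $\sum w\log(w/s_w)=\sum\varphi(w,s_w)-Q$ there. For a known weight with size $(1+z)b$, $z\in\{0,1\}$,

$$\varphi=g(b,\delta)+(\log e-1-z)\delta\le g(b,\delta)+|\delta|.$$

Consequently, $\rho(W)\le V_0+4\mu+\sum_y\varphi(y,s_y)$.

The function $\varphi(\cdot,s)$ is convex, vanishes at $s/2$ and $s$, and is less than $-s/20$ at $3s/4$. Thus $\varphi(y,s_y)\le-|\delta_y|/5$ for non-exceptional $y$. For an exceptional $y$, convexity of $y\log y$ gives

$$\varphi(y,1)+\min W\le1+y\log y\le1-|\delta_y|.$$

If there is no exceptional weight, use $\min W\le1$. In either case,

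$$\tilde\rho(W)\le V+7\mu-\frac15\sum_y|\delta_y|. \tag{12}$$

It follows that $\sum|\delta_y|\le35\mu<1$. By integrality, $\sum b_y=Q-1$ and $\sum\delta_y=0$.

*Step 2: a sharper code.* Let $\zeta\le35\mu$ be the unknown weight with base 0 if there is one, and put $\zeta=0$ otherwise. From now on, selections and sums over $y$ exclude that weight, so $\sum\delta_y=-\zeta$. Put

$$G=\sum_yg(b_y,\delta_y),\qquad\Gamma=\max_Z\delta(Z),\qquad\tau=\Gamma-2\mu+\zeta/2.$$

Use the code of a selection attaining $\Gamma$. If $\zeta=0$, then $\min W\le1-\mu$. If $\zeta>0$, then $\min W=\zeta$. In that case, halve the size of the guard $1-\mu$ and give the freed size, which is at least $1/2$, to $\zeta$. This adds at most $1-\mu+\zeta\log(2\zeta)$ to (11). In both cases, with $0\log0=0$,

$$\tilde\rho(W)\le V+G-\tau+\zeta\Big(\tfrac12-\log e+\log(4\zeta)\Big)\le V+G-\tau-\zeta. \tag{13}$$

*Step 3: grouping the unknown weights.* Start with each unknown weight as a separate *block*. Repeatedly join two blocks of equal total base. Since the bases total $2^{2N}-1$, this ends with blocks $B_0,\dots,B_{2N-1}$, where $B_k$ has total base $2^k$. Let $\Delta_k$ be the total offset of $B_k$, and define $t_j,d_j$ by

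$$\Delta_{2j}=t_j+d_j,\qquad\Delta_{2j+1}=t_j-d_j.$$

Then $\sum t_j=-\zeta/2$. Each of the following four sets has total base $3\cdot4^j$.

| Set | Total offset minus $(t_j+c_j)$ |
|---|---|
| $B_{2j}$ with the known weights $4^j$ and $4^j+c_j$ | $d_j$ |
| $B_{2j+1}$ with the known weight $4^j+c_j$ | $-d_j$ |
| $B_{2j}\cup B_{2j+1}$ | $t_j-c_j$ |
| the $j$th triple | $-t_j-c_j$ |

Choosing one row for each $j$ and adding the guard $1+\mu$ gives a selection. The best such choice shows that

$$\tau\ge\sum_j\max\{|d_j|,\ |t_j|-c_j\}\ge0. \tag{14}$$

Call such a selection *plain* if it uses only the first two rows. By (14), a plain selection has offset at least $2\mu-\zeta/2-\sum|d_j|\ge\Gamma-2\tau$.

*Step 4: offsets within a block are nearly proportional to bases.* Let $B\subsetneq B_k$ be a block that occurred in the joining process. Its total base is $2^i$ for some $i<k$.

Some plain selection contains $B_k$ and not $B_i$. Replacing $B$ by $B_i$ in it gives a selection, so $\Delta_i-\delta(B)\le2\tau$. Another plain selection contains $B_i$ and not $B_k$, and the reverse exchange gives $\delta(B)-\Delta_i\le2\tau$.

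Two blocks that were joined therefore have offsets within $4\tau$ of each other. Each is within $2\tau$ of half the offset of their union. Iterating from $B_k$ down to a single weight $y\in B_k$ gives

$$|\delta_y-2^{-k}b_y\Delta_k|\le2\tau\big(1+\tfrac12+\tfrac14+\cdots\big)=4\tau.$$

Let $\bar t_j$ be the point of $[-c_j,c_j]$ nearest to $t_j$. For $y\in B_k$ with $k\in\{2j,2j+1\}$, put $\bar\delta_y=2^{-k}b_y\bar t_j$. By (14), $|\Delta_k-\bar t_j|\le2\tau$, so $|\delta_y-\bar\delta_y|\le6\tau$. Also,

$$\sum_y|\bar\delta_y|\le2\mu,\qquad\sum_y\frac{\bar\delta_y^2}{b_y}=\frac32\sum_j\frac{\bar t_j^{\,2}}{4^j}.$$

Since $\lambda<1$ and $\sum|\delta_y^2-\bar\delta_y^2|\le6\tau(35\mu+2\mu)$, estimate (10) yields

$$G\le\frac{3\lambda}2\sum_j\frac{\bar t_j^{\,2}}{4^j}+222\mu\tau+(35\mu)^3. \tag{15}$$

*Step 5: the absence of a partition.* By (14), $\sum|t_j-\bar t_j|\le\tau$, and hence $|\sum\bar t_j|\le\tau+\zeta/2$. Every signed sum of the $c_j$ has absolute value at least $\eta$. Taking the signs of the $\bar t_j$, with either sign for zero, gives

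$$\sum_j(c_j-|\bar t_j|)\ge\eta-\tau-\zeta/2.$$

Because $3\lambda/2>1$, $c_j+|\bar t_j|\ge\eta$ and $4^j\le Q/4$,

$$E-\frac{3\lambda}2\sum_j\frac{\bar t_j^{\,2}}{4^j}\ge\frac{4\eta}Q\Big(\eta-\tau-\frac\zeta2\Big). \tag{16}$$

Combining (13), (15) and (16),

$$\tilde\rho(W)\le V+E-\frac{3\eta^2}Q-\Big(1-222\mu-\frac{4\eta}Q\Big)\tau-\Big(1-\frac{2\eta}Q\Big)\zeta.$$

Both coefficients in parentheses are positive, since $\eta\le\mu\le2^{-18}$. ∎

*Proof of Theorem 5:* All weights have polynomial bit length, and $V+E$ can be evaluated to within $\eta^2/(4Q)$ in polynomial time. We can therefore find rationals $R_0,R_1$ with

$$V+E-3\eta^2/Q\le SR_0<SR_1\le V+E-\eta^2/Q.$$

Put $n=5N+4\le2m$. If a partition exists, Lemma 6 and (4) give $\mathcal R^*_{\max}(X)\ge\mathcal R^{(n)}_{\max}(X)\ge R_1$. Otherwise, Lemma 7 shows that both bounds are at most $R_0$.

Under ETH, 3-SAT has no algorithm subexponential in the number of variables plus clauses [12]. The standard reduction to Subset Sum [15, Sec. 34.5.5] produces linearly many integers of polynomial length, and two more integers give an instance of Partition. Since $m=3N+3$, the time bound follows. ∎

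## VI. Examples

### A. Two Known Probabilities

Formula (1) equals $\tilde\rho(\{p,1-p\})$, so one unknown weight is extremal when $m=1$. This already fails for $X=\{1/5,1/5\}$. Multiply all weights by 5, so that the unknown weights total 3. By (E1), an extremal completion has at most three of them.

With three unknown weights, we would have $y_0<1<y_1<y_2<2$, and every sum after the first would exceed 2. The only possible tie involving an unknown weight is $1+y_0\in\{y_1,y_2\}$. A free parameter remains, contrary to Lemma 2.

With two unknown weights $y<3-y$, Lemma 2 requires a tie, and one occurs only for $y=1/2$ or $y=1$. In normalized terms, the candidates are as follows.

| $Y$ | $\tilde\rho(X\cup Y)$, in bits |
|---|---|
| $\{3/5\}$ | $0.229$ |
| $\{1/10,\,1/2\}$ | $0.139$ |
| $\{1/5,\,2/5\}$ | $0.278$ |

Hence

$$\mathcal R^*_{\max}(\{1/5,1/5\})=\frac{13}5-\log5\simeq0.278\text{ bits}.$$

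Applying (1) to either probability alone gives $0.478$ bits.

### B. Many Unknown Symbols

Set $\eta=0$ in the construction of Section V. The proof of Lemma 6, with all $t_j=0$, gives a completion with $\tilde\rho\ge V$. The derivation of (12) applies to every extremal completion. Together they give

$$\mathcal R^*_{\max}(X)=\frac VS=\frac{34+3\log3}{11}-\log11+\frac{4^{1-N}}{11}.$$

They also show that all unknown weights of an extremal completion lie in $\{1,2,4,\dots\}$. These weights total $2^{2N}-1$, so there are at least $2N=2(m-3)/3$ of them. The number of unknown symbols in an extremal completion can therefore grow linearly with $m$.

## VII. Conclusions

The largest binary Huffman redundancy compatible with $m$ known probabilities is the maximum of an augmented redundancy. A smallest maximizer has at most $6m^2+12m+2$ symbols, and all but at most $m+1$ of its distinct probabilities coincide with weights of internal nodes of its Huffman tree. This gives the tight bound by an enumeration of $(m+1)^{O(m)}$ candidates.

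For rational data, high-precision evaluation is NP-hard, and under ETH the enumeration is optimal up to a logarithmic factor in the exponent. Inverse-polynomial accuracy is attainable in quasi-polynomial time.

Two quantitative gaps remain. The largest size of an extremal completion lies between linear and quadratic in $m$, and we do not know whether the time in Theorem 4 can be made polynomial in $m/\varepsilon$.

## References

[1] D. A. Huffman, "A method for the construction of minimum-redundancy codes," *Proc. IRE*, vol. 40, 1952.

[2] R. G. Gallager, "Variations on a theme by Huffman," *IEEE Trans. Inf. Theory*, vol. 24, 1978.

[3] O. Johnsen, "On the redundancy of binary Huffman codes," *IEEE Trans. Inf. Theory*, vol. 26, 1980.

[4] R. M. Capocelli, R. Giancarlo and I. J. Taneja, "Bounds on the redundancy of Huffman codes," *IEEE Trans. Inf. Theory*, vol. 32, 1986.

[5] D. Manstetten, "Tight bounds on the redundancy of Huffman codes," *IEEE Trans. Inf. Theory*, vol. 38, 1992.

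[6] R. W. Yeung, "Local redundancy and progressive bounds on the redundancy of a Huffman code," *IEEE Trans. Inf. Theory*, vol. 37, 1991.

[7] C. Ye and R. W. Yeung, "A simple upper bound on the redundancy of Huffman codes," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[8] S. Mohajer, P. Pakzad and A. Kakhbod, "Tight bounds on the redundancy of Huffman codes," *IEEE Trans. Inf. Theory*, vol. 58, pp. 6737–6746, 2012.

[9] I. Blanes, M. Hernández-Cabronero, J. Serra-Sagristà and M. W. Marcellin, "Lower bounds on the redundancy of Huffman codes with known and unknown probabilities," *IEEE Access*, vol. 7, pp. 115857–115870, 2019; arXiv:1809.05454.

[10] M. Kovačević, I. Stanojević and V. Šenk, "On the hardness of entropy minimization and related problems," arXiv:1207.1238, 2012.

[11] D. Kosolobov and O. Merkurev, "Optimal skeleton Huffman trees revisited," arXiv:2001.05239, 2020.

[12] R. Impagliazzo, R. Paturi and F. Zane, "Which problems have strongly exponential complexity?" *J. Comput. Syst. Sci.*, vol. 63, 2001.

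[13] M. R. Garey and D. S. Johnson, *Computers and Intractability*. Freeman, 1979.

[14] L. L. Larmore and D. S. Hirschberg, "A fast algorithm for optimal length-limited Huffman codes," *J. ACM*, vol. 37, 1990.

[15] T. H. Cormen, C. E. Leiserson, R. L. Rivest and C. Stein, *Introduction to Algorithms*, 3rd ed. MIT Press, 2009.
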